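# The Value of Labels in Two-Class Imbalanced Learning: A Minimax Characterization for Hereditary Models, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Xu asked how much can be extracted from imbalanced labels when unlabeled data, possibly imbalanced in a different way, are available. We answer this question for two classes, known labeling rates and a known input distribution. The answer covers every *hereditary* model, meaning every model closed under deleting inputs. Labels may be noisy, and no convexity or bound on dimension is assumed.

Call a prior *stable* if no reweighting of it is supported by more evidence than it costs to describe. This condition involves only the law of a single labeled example. We prove that the minimax balanced error matches the largest error of a stable prior before it sees any data. At error level $\varepsilon$, the match is tight up to a factor $\log(1/\varepsilon)$ in the error, and up to factors polylogarithmic in $1/\varepsilon$ and the imbalance ratio in the numbers of labels.

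At fixed accuracy and up to logarithms, the formula gives conditions under which the labels of either class can be discarded. It also gives a tight rate for learning a representation with memorized cells. For distribution-free classes with deterministic labels, it extends to finite unlabeled pools and to learning without extra data. Without heredity it can fail by a polynomial factor. The results are statistical, and the learners are not claimed to be efficient.

## 1 Introduction

An imbalanced training set has many labels for its head class and few for its tail class. Yang and Xu [1] showed that pseudo-labeling an unlabeled pool can repair much of the damage. They also found that the benefit depends on two imbalance ratios: $\rho$ for the labeled set and $\rho_U$ for the pool. Their analysis of pseudo-labeling treats one estimator in a one-dimensional Gaussian model, so it leaves the limits of the approach open.

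Head labels and a pool can work together. If a region holds many pool points but too few labeled head points, the surplus must belong to the tail. This is easy to see when the region is almost pure, and hard when the tail is a small part of it. The worth of a head label therefore depends on how precise the candidate pseudo-labelings are. More precise candidates may also be more numerous, and so harder to choose among. This tension leads to our question:

> *For a given model, what balanced error can be reached with $n$ tail labels, $N$ head labels, and a pool of imbalance $\rho_U$?*

For two-class hereditary models with a known input distribution, we show that one comparison settles this question up to logarithms. It weighs the evidence for a pseudo-labeling against the cost of describing it. A learner can use up essentially all pseudo-labelings that pay for themselves in logarithmically many rounds. Once none is left, there is a region of the inputs on which no learner can make progress, however it combines its samples.

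**Contributions.** **(i)** We characterize the minimax balanced error in this setting, with logarithmic factors that do not depend on the model, its dimension or the sample sizes (Theorem 1). **(ii)** At fixed accuracy, we derive exchange rates between head and tail labels, including a tight rate of order $\rho_U\sqrt{dJ}$, up to logarithms, for a class with two levels of complexity (Corollary 2 and Theorem 3). We also show that heredity cannot be dropped (Theorem 4). **(iii)** For distribution-free classes with deterministic labels, we replace the known input distribution by a finite pool. When $\rho_U=\rho$, the training inputs themselves suffice (Theorem 5).

## 2 The Limits of Imbalanced Learning with Unlabeled Data

### 2.1 Setting and Main Result

Fix $\pi\in(0,1/2]$ and let $\rho_U=(1-\pi)/\pi$. An *instance* is a pair $(Q,\eta)$. Here $Q$ is a finitely supported measure on an input space $\mathcal X$, with no bound on the size of its support, and $\eta(x)\in[0,1]$ is the probability that $x$ belongs to the tail. We require
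$$Q(\mathcal X)\le1,\qquad \int\eta\,dQ\le\pi .$$
With equality in both, $Q$ is a pool of imbalance ratio $\rho_U$. Allowing inequality lets us delete inputs.

The learner knows $Q$, which models an unlimited pool. It receives independent Poisson samples of labeled tail and head points, with intensities $a\eta Q$ and $b(1-\eta)Q$. The rates
$$a=\frac n\pi,\qquad b=\frac N{1-\pi}$$
are known. In the equality case there are on average $n$ tail and $N$ head labels, and $\rho=N/n$. The error of $f:\mathcal X\to\{0,1\}$ is
$$\mathrm{err}(f)=\frac1{2\pi}\int_{f=0}\eta\,dQ+\frac1{2(1-\pi)}\int_{f=1}(1-\eta)\,dQ .$$
In the equality case this is the error on a balanced test set. Its minimum over $f$ is $\int e(\eta)\,dQ$, where
$$e(y)=\tfrac12\min\Big\{\frac y\pi,\frac{1-y}{1-\pi}\Big\}.$$

A *model* $\mathcal M$ is any set of instances. Let $R(n,N)$ be its minimax expected error. We call $\mathcal M$ **hereditary** if $(Q,\eta)\in\mathcal M$ implies $(Q|_V,\eta)\in\mathcal M$ for all $V\subseteq\mathcal X$.

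Every distribution-free model is hereditary, whether its labels are deterministic or noisy. Heredity is preserved by margin conditions on the support, and by upper bounds on $Q$ or on the Bayes error. A model that fixes the form of $Q$, such as a Gaussian mixture, is not hereditary.

A *prior* consists of one marginal $Q$, finitely many instances $(Q,\eta_\theta)\in\mathcal M$, and a law $\mu$ for $\theta$. For any law $\nu$ of $\theta$, write $\eta_\nu=\mathbb E_\nu\eta_\theta$. Let $\psi(x\|y)=x\log(x/y)-x+y$.

**Definition.** A prior is **$(n,N)$-stable** if, for every $\nu\ll\mu$,
$$\int\big[a\,\psi(\eta_\nu\|\eta_\mu)+b\,\psi(1-\eta_\nu\|1-\eta_\mu)\big]\,dQ\ \le\ \mathrm{KL}(\nu\|\mu).\tag{1}$$
Define
$$S(n,N)=\sup\Big\{\int e(\eta_\mu)\,dQ\ :\ \text{the prior is }(n,N)\text{-stable}\Big\}.$$

No learner and no joint law of several examples appears in $S$. Below, $C$ and $c$ denote positive universal constants.

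**Theorem 1.** *Let $\mathcal M$ be hereditary, $n,N\ge0$, $\varepsilon\in(0,1/2)$ and $\ell=\log\frac1{\varepsilon\pi}$. Then:*

*(a)* $R(C\ell^4n,\,C\ell^4N)\le S(n,N)+\varepsilon$.

*(b) If $S(n,N)>\varepsilon$, then* $R(cn/\ell^2,\,cN/\ell^2)\ge c\,\varepsilon/\log(1/\varepsilon)$.

*(c)* $R(c\varepsilon^6n/\ell^2,\,c\varepsilon^6N/\ell^2)\ge S(n,N)-\varepsilon$.

*Parts (a) and (c) also hold for the excess over the Bayes error, with $\mathbb E_\mu\int e(\eta_\theta)\,dQ$ subtracted inside the supremum defining $S$.*

**Interpretation.**

(1) *Stability compares evidence with description length.* View $\eta_\nu$ as a soft pseudo-labeling of the pool. The left side of (1) is its expected log-likelihood advantage over $\eta_\mu$ when it is correct. If $\nu$ conditions $\mu$ on an event $E$, the right side is $\log(1/\mu(E))$.

(2) *Precision sets the worth of head labels.* Suppose $\eta_\nu\ge p$ and $\eta_\mu\le p/2$ on a set $V$, and put $r=pQ(V)/\pi$. By (2) in Appendix A, the evidence is at least
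$$\frac r8\Big(n+p\,\frac N{\rho_U}\Big).$$
Thus, in checking a pseudo-labeling of precision $p$, the head labels count as $pN/\rho_U$ additional tail labels.

(3) *Both small and constant errors are covered.* Parts (a) and (b) determine small errors up to logarithms. Parts (a) and (c) determine the error, or the excess error, to any fixed additive accuracy, at a cost of $\mathrm{polylog}(1/\pi)$ in labels.

### 2.2 A Pseudo-Label Selection Framework

**The learner.** For a given prior, the proof of (a) repeats two steps $O(\ell)$ times.

1. From $Q$ and the current prior, build a codebook of soft pseudo-labelings that maximizes evidence minus a multiple of description length.
2. Use a fresh batch of labels to sample one codeword. Condition the prior on that codeword alone, and discard the batch.

Each round halves the evidence still available in excess of its cost, while the price of description rises by a constant. At the end, the learner predicts the tail wherever the posterior mean of $\eta$ exceeds $\pi$.

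**The converse.** Stability limits what statistics linear in the sample can detect. A general learner can also use collisions and higher-order statistics, and Theorem 4 shows that these can help polynomially.

We first restrict to a region where $\eta_\mu$ is nearly constant. There, stability forces the overlap of two independent targets to have Gamma-type moments. We then give the learner some extra labels of the locally rarer class. The moment bound shows that the labels of the other class add little information to these, and stability shows that the extra labels themselves reveal little.

## 3 A Closer Look at the Worth of Each Label

**When one class needs no labels.** Comparing the two terms of (1) gives exchange rates valid in every hereditary model.

**Corollary 2.** *In the setting of Theorem 1, let $L=C\ell^6/\varepsilon^7$. Then*
$$R\big(L(n+N/\rho_U),\,0\big)\le R(n,N)+\varepsilon,\qquad R\big(0,\,L(N+\rho_U^2n)\big)\le R(n,N)+\varepsilon .$$

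At fixed accuracy and up to logarithms, head labels can therefore be discarded when $\rho\le\rho_U$. Tail labels can be discarded when $\rho\ge\rho_U^2$.

**Between the two thresholds.** Here the exchange rate depends on the model, even with deterministic labels. Let $\Phi$ be a set of at most $e^d$ representations $\phi:\mathcal X\to[J]$. Let $\mathcal M_\Phi$ contain all instances in which $\eta$ is the indicator of a union of cells of some $\phi\in\Phi$. The learner must find the representation and memorize its cells.

**Theorem 3.** *(a) Let $d'=d+\log(J+1)$ and $J'=J\log(J+1)$. If $\pi\le\varepsilon/2$ and $N>0$, then for $\mathcal M_\Phi$,*
$$S(n,N)\le\frac\varepsilon2+\frac{4J'}{\varepsilon N}+\frac{4d'}{n+N/\rho_U}+\min\Big\{\frac{4d'}n,\ \frac{\rho_U\sqrt{2d'J'}}N\Big\}.$$

*(b) Let $k,v\ge1$ and $G\ge2$ be integers, and let $\pi=1/(Gv)$. There is a family $\Phi$ with $d=k\log G$ and $J=kv^2+1$ for which $R(n,N)\ge1/4$ whenever*
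$$n\le \frac{ck}{\log^2(4/\pi)}\qquad\text{and}\qquad N\le \frac{c\rho_Ukv}{\log^2(4/\pi)}.$$

**Interpretation.** Fix a small target error, ignore logarithms, and take $d\le J\ll\rho_U^2d$. By part (a) and Theorem 1(a), about $J$ head labels and $d$ tail labels suffice. Without tail labels, $\rho_U\sqrt{dJ}$ head labels suffice, and part (b) shows that this many can be necessary. A tail label is then worth $\rho_U\sqrt{J/d}$ head labels. This rate depends on $d$ and $J$ separately, and not only on the total complexity $d+J$.

**Why heredity is needed.** Without it, a small region can reveal the answer elsewhere through a statistic of second order.

**Theorem 4.** *For every integer $k\ge2$ and all sufficiently small $\pi$, some model that is not hereditary satisfies*
$$S\big(0,\ \rho_U^2/(3k)\big)\ge1/4\qquad\text{and}\qquad R\big(0,\ Ck^2\rho_U^{3/2}\big)\le2/k .$$

## 4 Imbalanced Learning with Little or No Extra Data

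Let $\mathcal H$ be any class of $\{0,1\}$-valued functions, and take the model of all instances with $\eta\in\mathcal H$. Let $R_m(n,N)$ be the minimax error when $Q$ is unknown and the learner instead receives an independent unlabeled Poisson sample of intensity $mQ$.

**Theorem 5.** *For this model, if $m\ge\max\{a,b,1/\pi\}$ and $\varepsilon\in(0,1/2)$, then*
$$R(n,N)\le R_m(n,N)\le C\log(1/\varepsilon)\,R(n,N)+\varepsilon .$$
*If $\rho_U=\rho$ and $n\ge1$, the same upper bound holds for $R_0(2n,2N)$.*

**Interpretation.** (1) *The pool saturates.* A pool of size about $\max\{N,n\rho_U,\rho_U\}$ is nearly as good as an infinite one, so Theorem 1 applies to it. (2) *The formula also covers supervised learning.* The learner can hide the labels of half of its training set and use that half as the pool. Hence $S$, evaluated at $\rho_U=\rho$, characterizes supervised imbalanced learning of every class $\mathcal H$ up to logarithms.

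## 5 Related Work

**Imbalanced and Semi-Supervised Learning.** The two-ratio setting comes from [1]. Sharp results are known for particular models, including a nonparametric label-shift model [2] and Gaussian mixtures [3, 4, 5]. The closest general comparison of the two kinds of labels is that of Niu et al. [6]. They compare Rademacher upper bounds and find a crossover at $\rho=\rho_U^2$. Corollary 2 recovers this threshold as a minimax statement, and Theorem 3 shows that the actual crossover can lie well below it. The limited use of unlabeled data in distribution-free learning was studied in [7].

**General Characterizations.** Covering numbers characterize learnability under a known marginal [8]. Fractional covering numbers give lower bounds for general decision problems, and are part of a characterization up to polynomial factors for convex models [9]. Sharper characterizations are known for convex classes of offline bandits [10]. Convexity makes each mixture $\eta_\nu$ a legal instance. We do not assume it, and classes with deterministic labels do not have it. To our knowledge, Theorem 1 is the first characterization of this generality that treats head and tail labels separately and loses only logarithms in the imbalance.

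**Techniques.** Condition (1) is a strong data processing inequality [11], closely related to entropic independence [12]. The passage between its divergence and mutual information forms follows [13]. Our codebooks are information bottlenecks [14], and splitting a measure into well-behaved pieces is in the spirit of [15]. The selection rule uses Catoni's PAC-Bayesian method [16]. The converse uses the second moment method [17], a Poisson likelihood identity [18], and the idea of revealing extra observations [19]. Theorem 5 is a leave-one-out argument in the style of [20].

## 6 Conclusion

In two-class hereditary models with a known input distribution, the value of imbalanced labels is determined, up to logarithms, by which pseudo-labelings they can verify. We have not treated more than two classes, irrelevant data in the pool, or computational cost. We also do not know the best logarithmic factors.

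## Broader Impact

These results may inform the choice between collecting rare labels and collecting unlabeled data. They assume that the pool and the labeled set share their class-conditional distributions. Any decision to forgo tail labels should check this assumption, since its failure would mainly harm the rare class.

# Appendices

## A Proof of Theorem 1

We use $\psi(x\|y)=\int_y^x\frac{x-s}s\,ds$ and the standard bounds
$$\frac{(x-y)^2}{2\max\{x,y\}}\le\psi(x\|y)\le\frac{(x-y)^2}y.\tag{2}$$
The function $e$ is concave, $\frac1{2\pi}$-Lipschitz, at most $1/2$, and zero at $0$ and $1$. Norms and inner products are taken with respect to $Q$.

The error is affine in $\eta$. Hence the Bayes risk given any observation is $\mathbb E\int e(\hat\eta)\,dQ$, where $\hat\eta$ is the posterior mean.

### A.1 Part (a)

Fix $Q$. The sample space is countable, so randomized learners form a compact convex set in the product topology. Each instance's risk is continuous and affine on this set. By the minimax theorem [21], it suffices to bound the Bayes risk of each finitely supported prior. If $a=b=0$, every prior is stable and there is nothing to prove.

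Let $\xi=\varepsilon\pi/2$ and $B=\log(2/\xi)$. Let $T$ be the least positive integer such that $\kappa_*=4T+4$ satisfies
$$2\kappa_*B\,2^{-T}\le(\varepsilon\pi)^2 .$$
Then $B$, $T$ and $\kappa_*$ are $O(\ell)$. Define intensities on $\mathcal X\times\{0,1\}$ by
$$\lambda_\theta(x,1)=4\kappa_*a\,(\eta_\theta(x)+\xi)\,Q(x),\qquad\lambda_\theta(x,0)=4\kappa_*b\,(1-\eta_\theta(x)+\xi)\,Q(x),$$
omitting coordinates that vanish identically. The learner can generate the $\xi$ terms itself because it knows $Q$. Write $\lambda_\nu=\mathbb E_\nu\lambda_\theta$ and $D(\nu\|\mu)=\sum\psi(\lambda_\nu\|\lambda_\mu)$, summing over coordinates.

A *channel* is a finite-valued variable $Z$ jointly distributed with $\theta\sim\mu$. With $\mu_Z$ the posterior, put
$$G(Z)=\mathbb E\,D(\mu_Z\|\mu),\qquad I(Z)=\mathbb E\,\mathrm{KL}(\mu_Z\|\mu),\qquad\Delta_\kappa(\mu)=\max_Z\,[G(Z)-\kappa I(Z)]\ge0 .$$
The maximum is attained by Carathéodory's theorem, since it is the concave envelope of a continuous function on a simplex. Both $G$ and $I$ obey the chain rule. So for any channel $Y$,
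$$G(Y)-\kappa I(Y)+\mathbb E\,\Delta_\kappa(\mu_Y)\le\Delta_\kappa(\mu).\tag{3}$$

Suppose $Z$ is optimal for $\kappa\ge4$, and let $\Delta=\Delta_{\kappa-4}(\mu)$. From $G-\kappa I\ge0$ and $G-(\kappa-4)I\le\Delta$ we get
$$I(Z)\le\Delta/4,\qquad G(Z)\le\kappa\Delta/4.\tag{4}$$

**Lemma 6.** *Let $4\le\kappa\le\kappa_*$ and $K=(B+2)\kappa_*$. For every prior $\mu$, one can compute from a Poisson sample of intensity $K\lambda_\theta$ a channel $Y$ with*
$$\mathbb E\,\Delta_\kappa(\mu_Y)\le\tfrac12\Delta_{\kappa-4}(\mu).$$

*Proof.* Take $Z$ and $\Delta$ as in (4), with $Z$ independent of the sample given $\theta$. Let $\sigma$ be the law of $Z$, and let $h_z=\log(\lambda_{\mu_z}/\lambda_\mu)$, where $\mu_z$ is the posterior given $Z=z$. Then $|h_z|\le B\le K/2$. Define
$$s(z)=\sum_{\omega\in\text{sample}}\log\Big(1+\frac{h_z(\omega)}K\Big)-\sum\lambda_\mu(e^{h_z}-1).$$
Draw $Y$ with probabilities proportional to $\sigma(z)e^{s(z)/(\kappa+1)}$. Let $H$ be the expected KL divergence of this law from $\sigma$. By data processing, $I(Y)\le H$.

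The law of $Y$ maximizes expected score minus $(\kappa+1)$ times KL divergence from $\sigma$. Comparing it with the law of $Z$ given $\theta$ yields
$$\mathbb E s(Y)-(\kappa+1)H\ge\mathbb E s(Z)-(\kappa+1)I(Z).\tag{5}$$

We next bound $\mathbb Es(Z)$ from below. We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and
$$h^2e^h\le(2+\max\{h,0\})\,\psi(e^h\|1).$$
For $h\le0$, the second inequality follows from $\psi(e^h\|1)=\int_0^hte^tdt$. For $h\ge0$, it reduces to $e^h(h-2)+h+2\ge0$, which holds at $0$ and has nonnegative derivative. With (4), these give
$$\mathbb Es(Z)\ge G(Z)-\frac1K\,\mathbb E\sum\lambda_{\mu_Z}h_Z^2\ge G(Z)-\frac{B+2}KG(Z)\ge G(Z)-\frac\Delta4.\tag{6}$$

We now bound $\mathbb Es(Y)$ from above. For fixed $\theta$ and $z$, the Poisson exponential formula gives
$$\mathbb E\exp\Big(\sum_{\omega\in\text{sample}}\log\big(1+h_z(\omega)/K\big)-\sum\lambda_\theta h_z\Big)=1.$$
By the Donsker–Varadhan and Jensen inequalities, the exponent evaluated at $z=Y$ has mean at most $H$. Also $xh-y(e^h-1)\le\psi(x\|y)$ for all $h$. Conditioning on $Y$, we obtain
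$$\mathbb Es(Y)\le H+\mathbb E\sum\big[\mathbb E[\lambda_\theta\mid Y]\,h_Y-\lambda_\mu(e^{h_Y}-1)\big]\le H+G(Y).\tag{7}$$

Combining (4)–(7),
$$G(Y)-\kappa I(Y)\ge\mathbb Es(Y)-(\kappa+1)H\ge G(Z)-\kappa I(Z)-\frac\Delta2=\Delta_\kappa(\mu)-\frac\Delta2 .$$
The lemma follows from (3). ∎

**Iteration.** Apply the lemma with $\kappa=4,8,\dots,4T$. Each time, use a fresh sample and the posterior given the earlier outputs. This takes $4\kappa_*KT=O(\ell^4)$ times the labels $(n,N)$. Let $\mu^T$ be the last posterior.

Put $t=4\kappa_*\max\{a,b\}$. Every channel has $G\le B\sum\lambda_\mu\le2Bt$, so
$$\mathbb E\,\Delta_{4T}(\mu^T)\le2Bt\,2^{-T}.$$

For the analysis only, apply to $\mu^T$ a channel that is optimal for $\kappa_*$, and call its posterior $\mu'$. By (2), $D(\mu'\|\mu^T)\ge\frac t4\|\eta_{\mu'}-\eta_{\mu^T}\|_2^2$. Hence (4) gives
$$\mathbb E\|\eta_{\mu'}-\eta_{\mu^T}\|_2^2\le2\kappa_*B\,2^{-T}\le(\varepsilon\pi)^2 .$$
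The learner's risk therefore satisfies
$$\mathbb E\int e(\eta_{\mu^T})\,dQ\le\mathbb E\int e(\eta_{\mu'})\,dQ+\varepsilon/2.\tag{8}$$

**Stability of $\mu'$.** By (3) and optimality, $\Delta_{\kappa_*}(\mu')=0$ almost surely. Given $\nu\ll\mu'$, write $\mu'=\delta\nu+(1-\delta)\nu'$ for small $\delta$. This decomposition is a channel, and $\mathrm{KL}(\nu'\|\mu')=O(\delta^2)$. Letting $\delta\to0$ gives
$$D(\nu\|\mu')\le\kappa_*\mathrm{KL}(\nu\|\mu').$$

For $y\ge\xi$ we have $\psi(x\|y)\le4\psi(x+\xi\|y+\xi)$. This follows from the integral formula when $x\ge y$, and from (2) when $x<y$. So $\mu'$, with $Q$ restricted to $V=\{\xi\le\eta_{\mu'}\le1-\xi\}$, is $(n,N)$-stable. It is a prior on $\mathcal M$ by heredity.

Outside $V$ we have $e(\eta_{\mu'})\le\varepsilon/4$. Thus $\int e(\eta_{\mu'})\,dQ\le S(n,N)+\varepsilon/4$, and (8) proves (a).

For excess error, subtract $\mathbb E_{\mu'}\int e(\eta_\theta)\,dQ$ from the last bound. This term averages to the prior's mean Bayes error, and restriction to $V$ only decreases it. ∎

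### A.2 Parts (b) and (c)

**Lemma 7.** *Let $\mu$ be $(n,N)$-stable, and let $(u_\theta,\alpha,\beta)$ be either $(\eta_\theta,a,b)$ or $(1-\eta_\theta,b,a)$. Suppose $g=\mathbb E_\mu u_\theta$ lies in $[p,\Gamma p]$ on a set $V$, where $0<p\le1\le\Gamma$. Restrict $Q$ to $V$. For $\delta\in(0,1]$, put*
$$w=\int g\,dQ,\qquad\Lambda=\log(e/p),\qquad\tau=\frac{\delta^4}{5000\,\Gamma\Lambda^2}.$$
*Then the posterior mean $\hat u$ given $(\tau n,\tau N)$ labels satisfies $\mathbb E\|\hat u-g\|_1\le\delta w$.*

*Proof.* Put $A=\alpha+\beta p/2$. We may assume $A,w>0$. Write $u_\nu=\mathbb E_\nu u_\theta$. By (2),
$$\psi(1-u_\nu\|1-g)\ge\tfrac12(u_\nu-g)^2\ge\tfrac p2\,\psi(u_\nu\|g).$$
So stability gives, for all $\nu\ll\mu$,
$$\beta\|u_\nu-g\|_2^2\le2\,\mathrm{KL}(\nu\|\mu),\qquad A\int\psi(u_\nu\|g)\,dQ\le\mathrm{KL}(\nu\|\mu).\tag{9}$$

**Step 1: overlaps.** Let $u,u'$ be independent draws from the prior, and let $\gamma=1/(8\Lambda)$. We claim that
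$$\log\mathbb E\,e^{\gamma\beta\langle u,u'\rangle}\le8\gamma\Gamma Aw.\tag{10}$$
This is trivial if $\beta=0$, so let $\beta>0$.

For $z=(x_1,\dots,x_j)$, put $M(z)=\mathbb E_\mu\prod_iu(x_i)$. When $M(z)>0$, let $\mu_z$ have density $\prod_iu(x_i)/M(z)$ with respect to $\mu$. The moments $m_j=\mathbb E\langle u,u'\rangle^j$ satisfy
$$m_j=\int M^2\,dQ^j,\qquad m_{j+1}=\int M(z)^2\,\|u_{\mu_z}\|_2^2\,dQ^j(z).$$
Since $m_1=\|g\|_2^2$ and $\mathrm{KL}(\mu_z\|\mu)\le\log(1/M(z))$, (9) gives
$$\|u_{\mu_z}\|_2^2\le2m_1+\frac4\beta\log\frac1{M(z)} .$$

Also $m_j\ge m_1^j\ge(p^2Q(V))^j$. Under the probability measure $M^2Q^j/m_j$, Jensen's inequality therefore bounds the mean of $\log(1/M)$ by $\frac12\log(Q(V)^j/m_j)\le j\Lambda$. Hence
$$m_{j+1}\le m_j\,(2m_1+4j\Lambda/\beta).$$
With $q=4\gamma\beta m_1$, we get
$$\mathbb E\,e^{\gamma\beta\langle u,u'\rangle}\le\sum_{j\ge0}\frac{q(q+1)\cdots(q+j-1)}{2^j\,j!}=2^q .$$
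Finally $\beta m_1\le\beta\Gamma pw\le2\Gamma Aw$, which proves (10).

**Step 2: extra labels.** Let $(\Pi_r)_{0\le r\le s}$ be a growing Poisson sample of intensity $ruQ$, where $s=\delta^2A/(24\Lambda)$. Let $\Pi'$ be a conditionally independent Poisson sample of intensity $\tau\beta(1-u)Q$. The actual data are $(\Pi_{\tau\alpha},\Pi')$, and $\tau\alpha\le s/2$.

The likelihood ratio of $\Pi_r$ under $u$, relative to $\mathrm{Poi}(rgQ)$, is
$$L_r(u)=\exp\Big(rw-r\int u\,dQ\Big)\prod_{x\in\Pi_r}\frac{u(x)}{g(x)}\ \le\ e^{rw}p^{-|\Pi_r|}.$$
The posterior $\nu_r$ given $\Pi_r$ has density $L_r/\mathbb E_\mu L_r$. We have $\mathbb E|\Pi_r|=rw$. Also $\mathbb E\log\mathbb E_\mu L_r\ge0$, since it is a KL divergence. Thus
$$\mathbb E\log\|d\nu_r/d\mu\|_\infty\le sw\Lambda\qquad(r\le s).\tag{11}$$

We use the following identity, which holds under any prior on $u$ with $g$ held fixed:
$$\mathrm{KL}\big(\mathrm{law}(\Pi_s)\,\|\,\mathrm{Poi}(sgQ)\big)=\int_0^s\mathbb E\int\psi\big(\mathbb E[u\mid\Pi_r]\,\|\,g\big)\,dQ\,dr.\tag{12}$$
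To verify it, write $\hat u_r$ for the posterior mean just before time $r$. Points arrive at rate $\hat u_rQ$. The logarithm of the prior average of $L_r$ jumps by $\log(\hat u_r(x)/g(x))$ at an arrival at $x$. Between arrivals it drifts at rate $\int(g-\hat u_r)\,dQ$. Taking expectations gives (12).

Under $\mu$, (9) and (11) bound (12) by $s^2w\Lambda/A$.

**Step 3: the other class.** We use $\mathrm{KL}\le\log(1+\chi^2)$, the Poisson second moment formula, and Jensen's inequality with $\tau\le\gamma$:
$$\begin{aligned}
\mathrm{KL}\big(\mathrm{law}(\Pi'\mid\Pi_s)\,\|\,\mathrm{Poi}(\tau\beta Q)\big)
&\le\log\mathbb E_{\nu_s\otimes\nu_s}e^{\tau\beta\langle u,u'\rangle}\\
&\le\frac\tau\gamma\log\mathbb E_{\nu_s\otimes\nu_s}e^{\gamma\beta\langle u,u'\rangle}\\
&\le\frac\tau\gamma\Big(2\log\|d\nu_s/d\mu\|_\infty+8\gamma\Gamma Aw\Big).
\end{aligned}$$
The last line uses (10). By (11), its expectation is at most $16\tau\Lambda^2sw+8\tau\Gamma Aw$.

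Together with Step 2, the chain rule gives
$$\mathrm{KL}\big(\mathrm{law}(\Pi_s,\Pi')\,\|\,\mathrm{Poi}(sgQ)\otimes\mathrm{Poi}(\tau\beta Q)\big)\le sw\Big(\frac{s\Lambda}A+16\tau\Lambda^2+\frac{8\tau\Gamma A}s\Big)\le\frac{sw\delta^2}8,$$
because each term in parentheses is at most $\delta^2/24$.

**Step 4: reversing the order.** Let
$$F(r)=\mathbb E\int\psi\big(\mathbb E[u\mid\Pi_r,\Pi']\,\|\,g\big)\,dQ .$$
Apply the chain rule with $\Pi'$ first, and then apply (12) to the posterior given $\Pi'$. This shows that $\int_0^sF(r)\,dr$ is at most the divergence just bounded. By conditional Jensen, $F$ is nondecreasing. So
$$F(\tau\alpha)\le F(s/2)\le w\delta^2/4 .$$
By (2) and Cauchy–Schwarz,
$$\mathbb E\|\hat u-g\|_1\le\Big(2F(\tau\alpha)\;\mathbb E\!\int(\hat u+g)\,dQ\Big)^{1/2}\le\delta w.\qquad∎$$

In the two proofs below, the restricted prior is a prior on $\mathcal M$ by heredity. Its Bayes risk is therefore a lower bound on $R$. We also use that $R$ is nonincreasing in $n$ and $N$.

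**Proof of (b).** Take a stable prior with $\int e(\eta_\mu)\,dQ>\varepsilon$. Consider the three sets
$$\{\eta_\mu<\varepsilon\pi/4\},\qquad\{\eta_\mu>4\pi/\varepsilon\},\qquad\{\eta_\mu>1-\varepsilon/4\}.$$
They contribute at most $\varepsilon/8$, $\varepsilon/8$ and $\varepsilon/4$ to this integral, the second by Markov's inequality.

Split the remaining inputs according to whether $\eta_\mu\le1/2$, and then dyadically by $g=\min\{\eta_\mu,1-\eta_\mu\}$. This gives $O(\log(1/\varepsilon))$ sets. One of them, $V$, has
$$\int_Ve(\eta_\mu)\,dQ\ge c\varepsilon/\log(1/\varepsilon).$$
On $V$ we have $g\in[p,2p]$ for some $p\ge\varepsilon\pi/4$, and the ratio $e(\eta_\mu)/g$ varies by a factor of at most $4$.

Concavity gives $e(y)\ge e(\eta_\mu)(1-|y-\eta_\mu|/g)$ for all $y\in[0,1]$. Apply Lemma 7 to the class that is rarer on $V$, with $\Gamma=2$ and $\delta=1/8$, so that $\tau\ge c/\ell^2$. The Bayes risk on $V$ is at least
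$$\int_Ve(\eta_\mu)\,dQ-\delta w\max_V\frac{e(\eta_\mu)}g\ \ge\ \frac12\int_Ve(\eta_\mu)\,dQ.\qquad∎$$

**Proof of (c).** Take any stable prior, and let $V=\{\varepsilon\pi/2\le\eta_\mu\le2\pi/\varepsilon\}$. The complement of $V$ contributes at most $\varepsilon/2$ to $\int e(\eta_\mu)\,dQ$.

Apply Lemma 7 with $u=\eta$, $p=\varepsilon\pi/2$, $\Gamma=4/\varepsilon^2$ and $\delta=\varepsilon$, so that $\tau\ge c\varepsilon^6/\ell^2$. Since $w\le\pi$ and $e$ is $\frac1{2\pi}$-Lipschitz, the data lower the risk on $V$ by at most $\varepsilon/2$. This proves (c). The excess version follows because restriction only decreases each instance's Bayes error. ∎

## B Proof of Corollary 2

Restricting a prior to $\{\eta_\mu\le1-\varepsilon\}$ loses at most $\varepsilon$ of its error. On that set, (2) gives
$$\psi(1-\eta_\nu\|1-\eta_\mu)\le\tfrac2\varepsilon\,\psi(\eta_\nu\|\eta_\mu).$$
Restricting instead to $\{\eta_\mu\ge\varepsilon\pi\}$ also loses at most $\varepsilon$, and on that set
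$$\psi(\eta_\nu\|\eta_\mu)\le\tfrac2{\varepsilon\pi}\,\psi(1-\eta_\nu\|1-\eta_\mu).$$
Therefore
$$S\Big(n+\frac{2N}{\varepsilon\rho_U},\,0\Big)\le S(n,N)+\varepsilon,\qquad S\Big(0,\,N+\frac{4\rho_U^2n}\varepsilon\Big)\le S(n,N)+\varepsilon .$$

Use these inequalities with $(n,N)$ multiplied by $\ell^2/(c\varepsilon^6)$. Apply Theorem 1(c) to their right sides and Theorem 1(a) to their left sides. This proves the corollary with $3\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

## C Proof of Theorem 3

**(a)** Take a stable prior, and fix a representation $\phi_\theta$ for each $\theta$. Let $\gamma=\pi/\varepsilon\le1/2$ and $W=\{\eta_\mu\le\gamma\}$. The error outside $W$ is at most $\varepsilon/2$.

Call a cell of $\phi_\theta$ *heavy* if its intersection with $W$ has mass greater than $q=4\log(J+1)/b$, and *light* otherwise. Let $Z$ record $\phi_\theta$ and its heavy tail cells. Let $m_h$ be the mass of those cells within $W$. Let $m_l$ be the integral of $\eta_{\mu_Z}$ over the light cells within $W$, whose total mass is at most $s=Jq$. Then
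$$\int_W\eta_\mu\,dQ=\mathbb E(m_h+m_l).$$

Listing the heavy tail cells with an end marker shows that $Z$ has entropy at most $d'+\frac b4\mathbb Em_h$. Averaging (1) over $\nu=\mu_Z$ bounds the mean of its left side by this entropy.

On heavy tail cells, $\eta_{\mu_Z}=1$. They therefore contribute at least $(a/8+b/2)m_h$ to the left side of (1). Put $y=\max\{m_l-2\gamma s,0\}$. By the log-sum inequality, (2) and Cauchy–Schwarz, the light cells contribute at least $ay/8+by^2/(2s)$. Thus
$$\Big(\frac a8+\frac b4\Big)\mathbb Em_h+\frac a8\,\mathbb Ey+\frac b{2s}\,\mathbb Ey^2\le d' .$$

The error on $W$ is at most $\mathbb E(m_h+2\gamma s+y)/(2\pi)$. Substituting $a\pi=n$, $b\pi=N/\rho_U$ and $s=4J'/b\le4J'/N$ gives the bound.

**(b)** Let $Q$ be uniform on $[k]\times[G]\times[v]\times[v]$, a set of $M=kv/\pi$ points. Independently and uniformly, draw $\sigma_i\in[G]$ and $c_{ij}\in[v]$ for $i\in[k]$ and $j\in[v]$. The tail points are $(i,\sigma_i,j,c_{ij})$.

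The representation $\phi_\sigma$ gives each point of the form $(i,\sigma_i,\cdot,\cdot)$ its own cell, and puts all other points in one cell. Every instance has tail mass $\pi$. Also $\eta_\mu\equiv\pi$, so the prior has error $1/2$.

For a law $\nu$, let $K_i$ be the KL divergence of $\sigma_i$ from uniform. Let $K_{ij}$ be the conditional KL divergence of $c_{ij}$ from uniform given $\sigma_i$. Since $\mu$ is a product,
$$\sum_iK_i+\sum_{i,j}K_{ij}\le\mathrm{KL}(\nu\|\mu).$$

The function $\eta_\nu(i,\cdot,j,\cdot)$ is the law $p_{ij}$ of $(\sigma_i,c_{ij})$. So the tail term of (1) equals
$$\frac aM\sum_{i,j}(K_i+K_{ij})\le\frac nk\,\mathrm{KL}(\nu\|\mu).$$

For the head term, write
$$p_{ij}(\sigma,c)-\pi=p_{ij}(\sigma)\big(p_{ij}(c\mid\sigma)-1/v\big)+\big(p_{ij}(\sigma)-1/G\big)/v .$$
The two summands are orthogonal. Pinsker's inequality then gives $\sum_{\sigma,c}(p_{ij}-\pi)^2\le2K_{ij}+2K_i/v$. By (2), the head term is at most
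$$\frac{4b}M\,\mathrm{KL}(\nu\|\mu)=\frac{4N}{\rho_Ukv}\,\mathrm{KL}(\nu\|\mu).$$

The prior is thus $(k/2,\ \rho_Ukv/8)$-stable. Apply Theorem 1(c) with $\varepsilon=1/4$. ∎

## D Proof of Theorem 4

Let $D=\lceil1/\pi\rceil$. The input space is the disjoint union of $W=[k]$, with mass $1/(2k)$ per point, and $U=[k]\times[D]$, with mass $\pi/(2kD)$ per point. For $\sigma\in[k]$ and $s\in\{0,1\}^D$, define $\eta$ as follows.

- On $W$, set $\eta(\sigma)=k\pi$, and $\eta=0$ elsewhere.
- On $U$, set $\eta(\sigma,j)=s_j$, and $\eta(i,j)=1/2$ for $i\ne\sigma$.

The model consists of these instances. Each has tail mass at most $\pi$.

**The value of $S$.** Under the uniform prior, $\eta_\mu=\pi$ on $W$ and $\eta_\mu=1/2$ on $U$. Its error is therefore at least $1/4$. By (2), Pinsker's inequality and independence under $\mu$, the left side of (1) with $a=0$ is at most
$$2b\Big(k\pi^2+\frac\pi{4kD}\Big)\mathrm{KL}(\nu\|\mu)\le3bk\pi^2\,\mathrm{KL}(\nu\|\mu).$$
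So the prior is stable for $N=\rho_U^2/(3k)$.

**A better learner.** Choose $b$ so that $\lambda=b\pi/(2kD)$ equals $32k/\sqrt D$. For small $\pi$ we have $\lambda\le1$, and $N\le b\le Ck^2\rho_U^{3/2}$.

The number $X_{ij}$ of head labels at $(i,j)$ is Poisson with mean $\lambda(1-\eta(i,j))$. Define
$$T_i=\sum_j\big[X_{ij}(X_{ij}-1)-\lambda X_{ij}+\lambda^2/4\big].$$
Its mean is $D\lambda^2/4$ if $i=\sigma$, and $0$ otherwise. Since $\mathbb E[X_{ij}^2(X_{ij}-1)^2]\le7\lambda^2$, its variance is at most $16D\lambda^2$.

By Chebyshev's inequality, the maximizer $\hat\sigma$ of $T_i$ differs from $\sigma$ with probability at most $1024k/(D\lambda^2)=1/k$. Predict the tail on $U\cup\{\hat\sigma\}$. The error is at most $1/k$ when $\hat\sigma=\sigma$, and at most $1$ otherwise. ∎

## E Proof of Theorem 5

A learner that knows $Q$ can generate the pool, so $R\le R_m$.

For the upper bound, let $V$ be the multiset of all labeled and unlabeled inputs. Put $K=4+\log(18/\varepsilon^2)$, and let $Q_V$ give mass $1/(Km)$ to each occurrence in $V$. The size of $V$ and its number of tail points are Poisson with means at most $2m$ and $2m\pi$. Since $m\pi\ge1$, Chernoff's bound shows that $(Q_V,\eta)$ is an instance, except with probability at most $2e^{4-K}=\varepsilon^2/9$.

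**Simulating the labels.** Given $V$, occurrences are labeled independently. The probability is $a/(a+m)$ for tail points and $b/(b+m)$ for head points.

Replace each labeled tail occurrence by a $\mathrm{Poisson}(\log(1+a/m))$ number of copies, conditioned to be positive. Each tail occurrence in $V$ then carries an unconditioned Poisson number of labels with that mean. As $a\le m$, this mean is at least $a/(Km)$, so we can thin to exactly $a/(Km)$. Treat head occurrences in the same way with $b$.

The result is exactly an $(n,N)$ labeled sample from $(Q_V,\eta)$. Run a minimax learner for the known marginal $Q_V$ on it, and call the output $f_V$. Such a learner exists by the compactness noted in A.1. If $Q_V$ is the marginal of no instance, use $f_V=0$.

**Predicting.** To classify $x$, add it to the unlabeled pool, run this procedure, and output $f_{V+x}(x)$. Mecke's formula [22] states that a Poisson sample $\mathcal U$ of intensity $mQ$ satisfies
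$$\mathbb E\sum_{x\in\mathcal U}F(x,\mathcal U)=m\int\mathbb EF(x,\mathcal U+x)\,dQ(x)$$
for nonnegative $F$. So the risk is $1/m$ times the expected total loss of $f_V$ on the pool.

When $(Q_V,\eta)$ is an instance, this normalized loss is at most $K$ times the error of $f_V$ under $Q_V$. That case contributes at most $KR(n,N)$.

In every case, the normalized loss is at most $X_1/(2m\pi)+X_0/m$, where $X_1$ and $X_0$ count the tail and head points in the pool. This variable has $L^2$ norm at most $3$. By Cauchy–Schwarz, the exceptional event contributes at most $\varepsilon$. This proves the first claim.

Finally, if $\rho_U=\rho$, then $a=b$ and $a\pi=n\ge1$. Split a $(2n,2N)$ labeled sample by fair coins, and erase the labels of one part. That part is an independent pool of intensity $aQ$, so the first claim applies with $m=a$. ∎
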